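# Superpolynomially Many Stable Fixed Points of Loopy Belief Propagation on Completely Uniform Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A graphical model is completely uniform when its graph is regular and the same potential functions are used on all edges and all nodes. For symmetric binary models of this kind, Loopy Belief Propagation (LBP) has at most three fixed points in which all messages agree. We study how far this property extends to variables with $q$ states. For every degree $k+1\ge3$ and all sufficiently large $q$, we construct a positive symmetric potential with at least $\exp(q^{\gamma_k})$ such fixed points. Here $\gamma_k\ge1/200$, and $\gamma_k\to1$ as $k\to\infty$. The fixed points are locally attracting on every graph of that degree, and their beliefs are nearly disjoint. Since there are at most $k^q$ stable uniform fixed points, the exponent is asymptotically optimal for large degree. We also bound the number of well-separated fixed-point beliefs at a node of any positive pairwise model in terms of the degree and the dynamic range of the potentials. The same construction shows that the exponent of the dynamic range in this bound is asymptotically optimal for large degree.

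## 1 Introduction

The sum-product algorithm can have several fixed points on a graph with loops, and its output then depends on the initial messages. Ihler et al. (2005) and Mooij and Kappen (2007) gave conditions on the strength of the potentials that exclude this. For stronger potentials, Ihler et al. (2005) and Shi et al. (2010) bounded the distance between fixed points using dynamic ranges. Such bounds locate the fixed points without saying how many there are.

Shi et al. (2010, Section 7) obtained a more detailed picture for *completely uniform* binary models, in which a regular graph carries the potential $\left(\begin{smallmatrix}a&b\\b&a\end{smallmatrix}\right)$ on every edge. When all messages agree, the update has at most three fixed points, and its periodic orbits have period at most two. This update depends on the graph only through its degree. For variables with $q$ states, the number of its stable fixed points therefore measures how much multistability a single potential function can cause.

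The standard examples suggest that this number is small. Külske et al. (2014) showed that the ferromagnetic Potts model has $2^q-1$ uniform fixed points at low temperature, but only the disordered one and $q$ ordered ones can be stable (Galanis et al., 2016). Tensor powers of the three-state Potts model give $q^{\log_34}\approx q^{1.26}$ stable fixed points. Edelsbrunner et al. (2013) used the same product device for modes of Gaussian mixtures. Powers of a fixed model give only polynomial growth, and we know of no earlier superpolynomial example at fixed degree. Knoll et al. (2016) and Watanabe (2026) studied the fixed-point sets of binary models, where the complexity comes from the graph.

In this paper, we show that the number of stable uniform fixed points can be stretched-exponential in $q$ at every degree above two, and nearly exponential at large degree. Section 2 sets up the problem and states the main theorem. Section 3 gives upper bounds in terms of the alphabet and of the dynamic range. Section 4 constructs the potentials. Section 5 compares the bounds with each other and with the binary case, and Section 6 concludes.

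## 2 Uniform Fixed Points of the Sum-Product Algorithm

### 2.1 Loopy Belief Propagation Updates

All graphs and alphabets are finite, and all potentials are positive. Write $\Gamma_t$ for the set of neighbors of node $t$. Messages and beliefs are computed by
$$
m_{ts}(x_s)\propto\sum_{x_t}\psi_{ts}(x_t,x_s)M_{ts}(x_t),\qquad
M_{ts}\propto\psi_t\prod_{u\in\Gamma_t\setminus s}m_{ut},\qquad
B_s\propto\psi_s\prod_{t\in\Gamma_s}m_{ts},
$$
where $M_{ts}$ and $B_s$ are probability vectors. The dynamic range $d(\psi)$ of a potential is given by $d(\psi)^2=\max\psi/\min\psi$. Distances between beliefs are measured in total variation.

A *completely uniform model* has a $(k+1)$-regular graph, one symmetric matrix $\psi$ on all edges, and one single-node potential $\phi$. We assume $k\ge2$. Products and powers of vectors are taken entrywise. A *uniform fixed point* is a positive vector $m$, considered up to scale, with
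$$
\psi(\phi\,m^k)=\kappa m\quad\text{for some }\kappa>0. \tag{1}
$$
Placing $m$ on every directed edge gives a fixed point of LBP on every $(k+1)$-regular graph. Its belief is $B\propto\phi\,m^{k+1}$.

### 2.2 Local Rate of Convergence

Let $\mathrm{sv}_1\ge\mathrm{sv}_2\ge\cdots$ denote singular values. For a uniform fixed point $m$, put
$$
S=D\psi D,\qquad D=\operatorname{diag}(\phi\,m^{k-1})^{1/2},\qquad
\rho(m)=k\,\frac{\mathrm{sv}_2(S)}{\mathrm{sv}_1(S)}. \tag{2}
$$
We call $\rho(m)$ the *local rate*, and we call $m$ *stable* if $\rho(m)<1$. This is the usual Jacobian criterion for the tree recursion (see Galanis et al., 2015).

**Lemma 1 (Local Attraction).** *Let $m$ be stable. On every $(k+1)$-regular graph, LBP converges to $m$ from all sufficiently close initial messages, uniform or not, under any schedule that updates every message infinitely often.*

**Proof.** The matrix $P(a,a')=\psi(a,a')\phi(a')m(a')^k/(\kappa m(a))$ is stochastic and reversible with respect to $B$. Its symmetrization is $S/\kappa$. Hence $\mathrm{sv}_1(S)=\kappa$, and $P$ has norm $\rho(m)/k$ on functions modulo constants, normed by $\sqrt{\operatorname{Var}_B}$.

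The log-errors $h_{ts}=\log(m_{ts}/m)$ are updated, modulo constants, by
$$
h_{ts}=\log P\exp\Big(\sum_{u\in\Gamma_t\setminus s}h_{ut}\Big).
$$
The derivative at zero is $P\sum_uh_{ut}$. Fix $\rho'\in(\rho(m),1)$. Near zero, each outgoing error has norm at most $\rho'$ times the largest incoming norm. So the largest error never increases, and it shrinks by the factor $\rho'$ once all messages have been updated. ∎

### 2.3 Main Result

**Theorem 2 (Many Stable Fixed Points).** *For every $k\ge2$ there is an exponent $\gamma_k\ge1/200$, with*
$$
\gamma_k=1-O\!\left(\frac{\log\log k}{\log k}\right)\quad\text{as }k\to\infty,
$$
*such that the following holds for all $q\ge q_0(k)$. There is a positive symmetric $\psi$ on at most $q$ states, with $d(\psi)^2\le q$, for which the completely uniform model with $\phi=1$ has a family of at least $\exp(q^{\gamma_k})$ uniform fixed points such that:*

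1. *each has local rate at most $1/2$;*
2. *any two have beliefs at distance at least $0.9$;*
3. *they are images of one another under permutations of the states that preserve $\psi$, so they have the same Bethe free energy.*

The fixed points will be indexed by the words of an error-correcting code. A state is a local piece of a codeword, and $\psi$ measures the agreement between two pieces. Raising a message to the power $k$ suppresses the incorrect pieces. It also amplifies any imbalance among the correct ones, so their overlaps must form an expander with second eigenvalue below $1/k$. We need a code of large dimension that meets both requirements.

## 3 Upper Bounds on the Number of Fixed Points

### 3.1 Bound in Terms of the Alphabet

We start with a standard degree count.

**Proposition 3 (Alphabet Bound).** *A completely uniform model with $q$ states has at most $k^q$ stable uniform fixed points.*

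**Proof.** Scale each fixed point so that $\kappa=1$. It then solves $m-\psi(\phi m^k)=0$, a system of $q$ equations of degree $k$. The Jacobian is similar to $I-kS$. At a stable fixed point, one eigenvalue of this matrix is $1-k$ and the others lie in $(0,2)$. The solution is therefore isolated in $\mathbb C^q$, and Bézout's theorem applies. ∎

### 3.2 Bound in Terms of the Strength of the Potentials

Like the distance bounds of Ihler et al. (2005) and Shi et al. (2010), the next bound uses only degrees and dynamic ranges. It requires neither uniformity nor stability.

**Theorem 4 (Strength Bound).** *Consider a pairwise model with degrees at most $k+1$ and $d(\psi_{ts})^2\le R$ on every edge. Fix a node $s$ and $0<\varepsilon<1/2$. A family of fixed points whose beliefs at $s$ are pairwise more than $2\varepsilon$ apart has at most*
$$
2R^{k(k+1)n},\qquad n=\lceil 8(k+1)R/\varepsilon^2\rceil,
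$$
*members, whatever the sizes of the graph and the alphabets.*

The proof, given in Appendix A, combines Maurey's sampling argument (Pisier, 1981) with a change of measure.

## 4 Lower Bounds on the Number of Fixed Points

### 4.1 Line Systems

**Definition 5 (Line System).** Let $\mathbb F_p\subseteq\mathbb F_Q$ be finite fields, where $p$ need not be prime, and let $1\le r<p$. A *line system* consists of a finite $\mathbb F_p$-vector space $X$ and the set $\mathcal L$ of all affine $\mathbb F_p$-lines in $\Delta$ chosen directions. Thus $|\mathcal L|=\Delta|X|/p$.

Let $\mathcal I$ be the point–line incidence matrix. Then $W=\mathcal I\mathcal I^{\top}/(p\Delta)$ is the walk that picks a random line through the current point and then a random point of that line. We write $\lambda$ for its second largest eigenvalue.

For $\ell\in\mathcal L$, let $\mathcal P_\ell$ be the set of functions $\ell\to\mathbb F_Q$ that are polynomials of degree at most $r$ in an affine parameter of $\ell$. The *code* of the system is the $\mathbb F_Q$-vector space
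$$
\mathcal C=\{f:X\to\mathbb F_Q\ :\ f|_\ell\in\mathcal P_\ell\text{ for all }\ell\in\mathcal L\}.
$$

The set $\mathcal P_\ell$ has $Q^{r+1}$ elements, of which $Q^r$ take a given value at a given point. A nonzero element has at most $r$ zeros.

**Lemma 6 (Expanding Systems with Large Codes).** *In each case below, for every sufficiently large integer $g$, there is a line system with $g\le\Delta\le Q^2g$ and the stated properties.*

*(a) If $p=Q\ge16$ is a power of $4$ and $r=1$, then*
$$
|X|\le p^{8g},\qquad\lambda\le32/\sqrt p,\qquad\dim\mathcal C\ge2^{2g}.
$$

*(b) If $p\ge32$ is a power of $2$, $Q=p^4$, and $r=8\nu<p$ for an integer $\nu\ge1$, then*
$$
|X|\le p^{pg},\qquad\lambda\le2/p,\qquad\dim\mathcal C\ge(\nu+1)^{(p-16)g}.
$$

Appendix A contains the proof. Its ingredients have a history. Restricting polynomials to lines is the basis of low-degree testing (Rubinfeld and Sudan, 1996), and Ben-Sasson et al. (2003) used expanding sets of directions for this purpose. Our codewords are built from minors of a Hankel-type matrix, whose leading monomials behave as in Conca (1998). Mao (2026) combined minors with evaluation on algebraic curves to construct sparse Cayley high-dimensional expanders. Part (a) is close in spirit to that work, and we do not claim its mechanism as new. Part (b) uses products of Frobenius powers of minors to bring $\log\dim\mathcal C$ close to $\log|X|$.

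The usual expander argument shows that these codes have large distance.

**Lemma 7 (Distance).** *Two distinct codewords have the same restriction on at most a fraction $r/p+\lambda$ of the lines.*

**Proof.** Let $U$ be the support of their difference, and let $u=|U|/|X|>0$. From any point of $U$, the walk stays in $U$ with probability at least $1-r/p$. With the normalized inner product,
$$
u(1-r/p)\le\langle 1_U,W1_U\rangle\le u^2+\lambda u.
$$
Thus $1-u\le r/p+\lambda$. A random point of a random line is uniform in $X$, so at most a fraction $1-u$ of the lines avoid $U$. ∎

### 4.2 Graphs of Degree at Least Four

Take as the alphabet
$$
\mathcal A=\{(\ell,\sigma):\ell\in\mathcal L,\ \sigma\in\mathcal P_\ell\}.
$$
We identify a state $a=(\ell,\sigma)$ with its graph $\{(x,\sigma(x)):x\in\ell\}\subset X\times\mathbb F_Q$. The potential counts common points, with a small constant added to make it positive:
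$$
\psi(a,a')=\frac{|a\cap a'|}{p\Delta}+\frac1{2Q|\mathcal L|}. \tag{3}
$$
Then
$$
|\mathcal A|=\Delta|X|Q^{r+1}/p,\qquad d(\psi)^2\le1+2Q|X|/p. \tag{4}
$$
For each $f\in\mathcal C$, the translation $(\ell,\sigma)\mapsto(\ell,\sigma+f|_\ell)$ permutes $\mathcal A$ and preserves $\psi$.

**Theorem 8 (Codewords as Fixed Points).** *Put*
$$
\mu=\frac{r+1}p,\qquad\xi=Q^r\mu^{k-1},\qquad\beta=Q^{r+1}\mu^{k+1}.
$$
*Suppose that $r+1\le k$, $\lambda\le1/(4k)$ and $\xi\le1/(8k)$. Then the potential (3), with $\phi=1$, has a uniform fixed point of local rate at most $1/2$. Its translates by distinct codewords have beliefs at distance at least $1-r/p-\lambda-2\beta$.*

**Proof.** Call a state *correct* if $\sigma=0$, and *incorrect* otherwise.

*Existence.* Let $Z(\sigma)$ be the number of zeros of $\sigma$. For $0\le\delta\le1/p$, define
$$
m_\delta(\ell,\sigma)=\frac{Z(\sigma)}p+\Big(1-\frac{Z(\sigma)}p\Big)\delta .
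$$
This equals $1$ on correct states and is at most $\mu$ on incorrect states.

Fix $x\in\ell$ and $\tau\ne0$. Let $A_0$, $A_1$ and $A$ be the sums of $m_\delta(\ell,\sigma)^k$ over the $\sigma$ with $\sigma(x)=0$, over those with $\sigma(x)=\tau$, and over all $\sigma$, respectively. Translating the parameter and multiplying $\sigma$ by a nonzero scalar both preserve $Z(\sigma)$. Hence these sums do not depend on $\ell$, $x$ or $\tau$, and
$$
(\psi m_\delta^k)(\ell,\sigma)=\frac{Z(\sigma)}pA_0+\Big(1-\frac{Z(\sigma)}p\Big)A_1+\frac A{2Q}.
$$
The right side is $\kappa\,m_{\delta'}(\ell,\sigma)$, where
$$
\kappa=A_0+\frac A{2Q}\ge1,\qquad\delta'=\frac1\kappa\Big(A_1+\frac A{2Q}\Big).
$$
Since $A_1\le\xi\mu$ and $1\le A\le1+Q\xi\mu$,
$$
0<\delta'\le\frac32\xi\mu+\frac1{2Q}\le\frac3{16p}+\frac1{2p}<\frac1p .
$$
The continuous map $\delta\mapsto\delta'$ therefore has a fixed point in $(0,1/p]$. The corresponding vector $m=m_\delta$ satisfies (1).

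*Stability.* The potential (3) is a sum of Gram matrices, so the matrix $S$ in (2) has the form $V^\top V$. Split the columns of $V$ into $V_0$ and $V_1$, for the correct and the incorrect states. Let $S_{00}$ and $S_{11}$ be the corresponding diagonal blocks of $S$. Weyl's inequality, applied to $VV^\top=V_0V_0^\top+V_1V_1^\top$, gives
$$
\mathrm{sv}_2(S)\le\mathrm{sv}_2(S_{00})+\mathrm{sv}_1(S_{11}).
$$
The block $S_{00}$ is $\mathcal I^\top\mathcal I/(p\Delta)$ plus a positive constant matrix. The added matrix changes only the eigenvalue of the constant vector, so $\mathrm{sv}_2(S_{00})\le\lambda$.

Every row of $\psi$ sums to $\frac32Q^r$, and $S\le\mu^{k-1}\psi$ entrywise on the incorrect states. Hence $\mathrm{sv}_1(S_{11})\le\frac32\xi$. As $\mathrm{sv}_1(S)=\kappa\ge1$, we obtain
$$
\rho(m)\le k\Big(\lambda+\frac32\xi\Big)\le\frac12.
$$

*Separation.* Let $B_f$ be the belief of the translate of $m$ by $f$, and let $G_f=\{(\ell,f|_\ell):\ell\in\mathcal L\}$. On each line, $m^{k+1}$ gives weight $1$ to the correct state and total weight at most $\beta$ to the others. So $B_f(G_f)\ge1-\beta$, and each state of $G_f$ has $B_f$-mass at most $1/|\mathcal L|$. For $f'\ne f$, Lemma 7 gives
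$$
B_{f'}(G_f)\le\beta+\frac{|G_f\cap G_{f'}|}{|\mathcal L|}\le\beta+\frac rp+\lambda.
$$
Subtracting the two estimates proves the claim. ∎

### 4.3 Graphs of Degree Three

For $k=2$ and $r=1$ we have $\xi\ge2$, so Theorem 8 does not apply. We instead arrange for one squaring at the lines and a second one at the points.

Take a line system with $p=Q$ and $r=1$. For $\alpha\in X\times\mathbb F_p$ and $a\in\mathcal A$, put
$$
K(\alpha,a)=1[\alpha\in a]+\frac1{p|X|}.
$$
The states are now the pairs $(\alpha,a)$, and
$$
\psi\big((\alpha,a),(\alpha',a')\big)=K(\alpha,a')K(\alpha',a). \tag{5}
$$
This potential is symmetric and positive. It has $p^2\Delta|X|^2$ states and satisfies $d(\psi)^2\le(1+p|X|)^2$. A codeword $f$ acts on $\mathcal A$ as before and on $X\times\mathbb F_p$ by $(x,\tau)\mapsto(x,\tau+f(x))$. The joint action preserves $\psi$.

**Theorem 9 (Codewords as Fixed Points for Cubic Graphs).** *Let $k=2$, $p=Q=2^{22}$, $r=1$ and $\lambda\le1/64$. Then the potential (5), with $\phi=1$, has a uniform fixed point of local rate at most $1/2$. Its translates by distinct codewords have beliefs at distance at least $0.9$.*

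The proof follows the same three steps and is deferred to Appendix A.

### 4.4 Proof of Theorem 2

In each of three cases we find constants $C$, $U>1$ and $\theta$, depending only on $k$, such that for all large $g$ the model has at most $CgU^g$ states and $\dim\mathcal C\ge U^{\theta g}$.

*Case $k=2$.* Use Lemma 6(a) with $p=2^{22}$, so that $\lambda\le1/64$. Theorem 9 applies, with $U=p^{16}$ and $\theta=1/176$.

*Case $3\le k<512$.* Use Lemma 6(a) with $p=2^{32}$. Then $\lambda\le2^{-11}\le1/(4k)$, $\xi\le4/p$ and $\beta\le16/p^2$. Theorem 8 applies and gives separation above $0.9$. Here $U=p^8$ and $\theta=1/128$.

*Case $k\ge512$.* Let $p=2^u$ satisfy $8k\le p<16k$, and put $\nu=\lfloor k/(32u)\rfloor$. Then $u\ge12$ and $\nu\ge1$. Use Lemma 6(b) with $r=8\nu\le k/48$. We have
$$
\lambda\le\frac1{4k},\qquad Q^r=2^{32\nu u}\le2^k,\qquad\mu\le\frac18.
$$
It follows that $\xi\le8\cdot4^{-k}\le1/(8k)$ and $\beta=Q\mu^2\xi\le(16k)^44^{-k}<0.01$. Also $r/p+\lambda<0.01$. Theorem 8 applies and gives separation above $0.9$. Here
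$$
U=p^p,\qquad\theta=\Big(1-\frac{16}p\Big)\frac{\log_2(\nu+1)}u .
$$
Since $\nu+1>p/(512u)$, we have $\log_2(\nu+1)\ge\max\{1,\ u-9-\log_2u\}\ge u/32$. Hence $\theta\ge1/64$, and $\theta=1-O(\log\log k/\log k)$.

Now, given a large $q$, take the largest $g$ with $CgU^g\le q$. Then $U^g=q^{1-o(1)}$, and the number of translates is
$$
|\mathcal C|=Q^{\dim\mathcal C}\ge\exp\big(q^{\theta-o(1)}\big).
$$
Translations preserve $\psi$, so all translates are fixed points with the same local rate. Since $\Delta\ge g$, the bounds on $d(\psi)^2$ in (4) and after (5) are below the number of states for large $g$. It remains to set $\gamma_k=1/200$ for $k<512$ and $\gamma_k=(1-1/k)\theta$ for $k\ge512$. ∎

## 5 Tightness and Comparison with Uniform Binary Graphs

Let $N(q,k)$ be the largest number of stable uniform fixed points of a completely uniform model with degree $k+1$ and at most $q$ states. Let $N'(R,k)$ be the largest number of fixed points whose beliefs at one node are pairwise at least $0.9$ apart, over all models allowed in Theorem 4.

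**Corollary 10 (Growth of the Number of Fixed Points).** *There is an absolute constant $C$ such that, for each $k\ge2$ and all sufficiently large integers $q$ and $R$,*
$$
\exp(q^{\gamma_k})\le N(q,k)\le\exp(q\log k),
$$
$$
\exp(R^{\gamma_k})\le N'(R,k)\le\exp(Ck^3R\log R).
$$

**Proof.** Theorem 2 gives both lower bounds. The upper bounds are Proposition 3 and Theorem 4 with $\varepsilon=0.4$. ∎

The three-fixed-point property of Shi et al. (2010, Property 2) thus has no polynomial or quasi-polynomial analogue at any degree above two, even if only stable fixed points are counted. Moreover, no bound $\exp(q^c)$ or $\exp(R^c)$ with a constant $c<1$ can hold for all degrees. In particular, the models of Theorem 2 need at least $\exp(q^{\gamma_k})$ balls of radius $0.4$ to cover their fixed-point beliefs.

The restriction on periods (Shi et al., 2010, Property 3), in contrast, holds for every alphabet when the messages are uniform. This is the monotonicity of the nonlinear power method (Boyd, 1974). Normalize the iterates by $\sum\phi\,m_i^{k+1}=1$, and write $\psi(\phi m_i^k)=\kappa_im_{i+1}$. Symmetry of $\psi$ and Hölder's inequality give
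$$
\kappa_i=\langle\phi m_{i+1}^k,\psi(\phi m_i^k)\rangle=\kappa_{i+1}\langle m_{i+2},\phi m_i^k\rangle\le\kappa_{i+1},
$$
with equality only if $m_{i+2}=m_i$. Along a periodic orbit equality must hold, so the period is at most two.

## 6 Conclusion

We constructed completely uniform models of every degree $k+1\ge3$ with at least $\exp(q^{\gamma_k})$ stable and well-separated fixed points, for all large $q$. As the degree grows, the exponent $\gamma_k$ approaches the largest value allowed by the upper bounds, both in the alphabet size and in the dynamic range.

For a fixed degree a gap remains, and we have not decided whether $N(q,k)$ is exponential in $q$. Our stability statements are local. We do not estimate the basins of attraction, and we do not claim that these fixed points minimize the Bethe free energy globally.

## Appendix A. Detailed Proofs

### Proof of Theorem 4

Scale the pairwise potentials to take values in $[1,R]$, and scale each $\psi_t$ to be a probability vector. At a fixed point, take $m_{ts}=\sum_{x_t}\psi_{ts}(x_t,\cdot)M_{ts}(x_t)$ without further normalization. All messages then take values in $[1,R]$, so
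$$
M_{ts}\le R^k\psi_t. \tag{6}
$$

A *sample* is an array $\omega=(x_{t,i})$ of $n$ states for each $t\in\Gamma_s$. It defines
$$
\hat m_t=\frac1n\sum_{i=1}^n\psi_{ts}(x_{t,i},\cdot),\qquad\hat B_\omega\propto\psi_s\prod_{t\in\Gamma_s}\hat m_t.
$$
The probability vector $\hat B_\omega$ depends only on $\omega$ and the model.

Given a fixed point, draw all $x_{t,i}\sim M_{ts}$ independently. For each $x$, the ratios $\hat m_t(x)/m_{ts}(x)$ are independent, with mean $1$ and variance at most $R/n$. Their product $Y(x)$ has mean $1$ and variance at most
$$
(1+R/n)^{k+1}-1\le e^{\varepsilon^2/8}-1\le\varepsilon^2/4.
$$
Put $\bar Y=\sum_xB_s(x)Y(x)$. Since $\hat B_\omega=B_sY/\bar Y$,
$$
\|\hat B_\omega-B_s\|_{TV}\le\frac12\Big(|\bar Y-1|+\sum_xB_s(x)|Y(x)-1|\Big)\le\sum_xB_s(x)|Y(x)-1|.
$$
The last sum has mean at most $\varepsilon/2$. So the set of samples with $\|\hat B_\omega-B_s\|_{TV}\le\varepsilon$ has probability at least $1/2$.

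By (6), the same set has probability at least $\frac12R^{-k(k+1)n}$ when the $x_{t,i}$ are drawn independently from $\psi_t$. This second distribution does not depend on the fixed point. Fixed points whose beliefs are more than $2\varepsilon$ apart give disjoint sets, and the bound follows. ∎

### Proof of Lemma 6

Write $Q=p^b$. In case (a) we have $b=1$ and set $h=4$. In case (b) we have $b=4$ and set $h=p/8$. Put $n=hg$.

*The curve.* Let $N_Q(g)$ be the largest number of rational points on a smooth, projective, geometrically irreducible curve of genus $g$ over $\mathbb F_Q$. Elkies et al. (2004, Theorem 1.2) proved that, for every even square $Q$,
$$
\liminf_{g\to\infty}\frac{N_Q(g)}g\ge\frac{\sqrt Q-1}{2+\log2/\log Q}.
$$
For $Q\ge16$ the right side is at least $\sqrt Q/3$. So for every large $g$ there is a curve of genus $g$ with a rational point $P_\infty$ and a set $\mathcal R$ of $g\sqrt Q/4$ further rational points.

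Let $L$ be the space of functions on the curve whose only pole is at $P_\infty$ and has order at most $2n$. We use the following standard facts, which follow from the Riemann–Roch theorem and the degree formula for principal divisors:

- $\dim L=2n+1-g\le2n$.
- $L$ has a basis $(f_j)$ in which $f_j$ has pole order exactly $j$. The index set contains every integer in $[2g,2n]$.
- $L$ contains the constants and separates the points of $\mathcal R$.
- A nonzero element of $L$ has at most $2n$ zeros.

*The lines.* Let $X$ be the $\mathbb F_Q$-dual of $L$, with coordinates $x_j=x(f_j)$. Then $|X|\le Q^{2n}$, which is the stated bound in both cases.

For $P\in\mathcal R$, let $\mathrm{ev}_P\in X$ be evaluation at $P$. These functionals are nonzero and pairwise non-proportional. As directions take the $\mathbb F_p$-spans of $c\,\mathrm{ev}_P$ for $c\in\mathbb F_Q^*$ and $P\in\mathcal R$. Their number is $\Delta=|\mathcal R|(Q-1)/(p-1)$, which lies between $g$ and $Q^2g$.

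*Expansion.* The walk $W$ is translation invariant. Its eigenfunctions are the characters $x\mapsto\chi(\operatorname{Tr}x(f))$ for $f\in L$, where $\operatorname{Tr}$ is the trace to $\mathbb F_p$ and $\chi$ is a fixed nontrivial additive character of $\mathbb F_p$. The eigenvalue belonging to $f$ is the fraction of pairs $(c,P)$ with $\operatorname{Tr}(cf(P))=0$. Separating the points with $f(P)=0$ from the others gives
$$
\lambda\le\frac{2n}{|\mathcal R|}+\frac{Q/p-1}{Q-1}=\frac{8h}{\sqrt Q}+\frac{Q/p-1}{Q-1}.
$$
This equals $32/\sqrt p$ in case (a) and is at most $2/p$ in case (b).

*Minors.* Consider the matrix of linear forms
$$
H(x)=\big(x(f_if_j)\big)_{2g\le i,j\le n}.
$$
With $v=(f_i(P))_i$, we have $H(x+z\,c\,\mathrm{ev}_P)=H(x)+z\,c\,vv^\top$. The added matrix has rank at most one. Hence every minor of $H$ is affine in the parameter $z$ along every line of the system.

Order monomials lexicographically, giving priority to variables of larger index. The entry $H_{ij}$ is a nonzero multiple of $x_{i+j}$ plus a combination of variables of smaller index.

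Let $J=\{j_1<\dots<j_w\}\subseteq[4g,2n]$ consist of integers of one parity. Let $F_J$ be the minor with rows $\lfloor j_i/2\rfloor$ and columns $\lceil j_i/2\rceil$, and put $F_\emptyset=1$. Both index sequences are strictly increasing. So the largest variable in this submatrix is $x_{j_w}$, and it occurs only in the last diagonal entry. Its coefficient in $F_J$ is a nonzero multiple of $F_{J\setminus\{j_w\}}$. By induction, the leading monomial of $F_J$ is $\prod_{j\in J}x_j$.

*Dimension.* Polynomials whose leading monomials are distinct and have all exponents below $Q$ are linearly independent as functions on $X$. Indeed, reduction by $x_j^Q=x_j$ leaves these leading monomials unchanged and can only lower the other monomials. A nonzero reduced polynomial is a nonzero function.

In case (a), the minors $F_J$, with $J$ a set of even integers in $[4g,8g]$, give $2^{2g+1}$ independent codewords.

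In case (b), every vector $e\in\{0,\dots,\nu\}^{[4g,2n]}$ is a sum of the indicators of $2\nu$ sets, each of one parity. The product $F_e$ of the corresponding minors has leading monomial $\prod_jx_j^{e_j}$. For four such vectors, form
$$
F=F_{e^{(0)}}\,F_{e^{(1)}}^{\,p}\,F_{e^{(2)}}^{\,p^2}\,F_{e^{(3)}}^{\,p^3}.
$$
For $z\in\mathbb F_p$ we have $(c_0+c_1z)^{p^i}=c_0^{p^i}+c_1^{p^i}z$. On every line, $F$ is therefore a product of $8\nu$ affine functions, so $F\in\mathcal C$.

The leading exponents of $F$ are $\sum_{i=0}^3p^ie^{(i)}_j$. Since $\nu<p$, they are below $Q$ and determine the four vectors. Thus
$$
\dim\mathcal C\ge(\nu+1)^{4(2n-4g)}=(\nu+1)^{(p-16)g}.\qquad∎
$$

### Proof of Theorem 9

Call $(x,\tau)$ correct if $\tau=0$, and call $(\ell,\sigma)$ correct if $\sigma=0$.

*Existence.* For $0\le\delta\le5/p$, let $y_\delta$ equal $1$ on correct pairs $(x,\tau)$ and $\delta$ on the others. Put $\eta=(1+(p-1)\delta^2)/p^2\le2/p^2$. Then
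$$
\frac1p(K^\top y_\delta^2)(\ell,\sigma)=\frac{Z(\sigma)}p+\Big(1-\frac{Z(\sigma)}p\Big)\delta^2+\eta.
$$
Let $m$ be this vector divided by $1+\eta$. It equals $1$ on correct states. On the others it is at most $1/p+27/p^2\le2/p$.

Define $A_0$, $A_1$ and $A$ from $m^2$ as in the proof of Theorem 8. Since $m$ depends only on $Z(\sigma)$, these sums are again independent of the line, the point and the nonzero label. They satisfy $A_0\ge1$, $A_1\le4/p$ and $1\le A\le5$.

The vector $Km^2/\Delta$ equals $A_0+A/p^2$ on correct pairs and $A_1+A/p^2$ on the others. It is therefore proportional to $y_{\delta'}$, where
$$
0<\delta'\le4/p+5/p^2\le5/p.
$$
By continuity, $\delta'=\delta$ for some $\delta>0$. With $y=y_\delta$ we have $K^\top y^2\propto m$ and $Km^2\propto y$. Hence
$$
\psi\big((y\otimes m)^2\big)=(Km^2)\otimes(K^\top y^2)\propto y\otimes m,
$$
so $y\otimes m$ is a uniform fixed point.

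*Stability.* Let
$$
T=\frac{\operatorname{diag}(y)^{1/2}\,K\,\operatorname{diag}(m)^{1/2}}{\sqrt{p\Delta}}.
$$
Up to a permutation of its columns, the matrix $S$ in (2) is $p\Delta\,T\otimes T^\top$. The local rate is thus $2\,\mathrm{sv}_2(T)/\mathrm{sv}_1(T)$.

The block of $T$ with correct rows and columns is $\mathcal I/\sqrt{p\Delta}$ plus a positive constant matrix. Its first singular value is at least $1$, and its second is at most $\sqrt\lambda\le1/8$.

The norm of a nonnegative matrix is at most the geometric mean of its largest row sum and its largest column sum. This gives the following upper bounds for the other three blocks.

| Rows, columns | Row sums of $K$ | Column sums of $K$ | $y(\alpha)m(a)$ | Norm of the block of $T$ |
|---|---|---|---|---|
| correct, incorrect | $2p\Delta$ | $2$ | $2/p$ | $\sqrt{8/p}$ |
| incorrect, correct | $\Delta/p^2$ | $1$ | $1$ | $p^{-3/2}$ |
| incorrect, incorrect | $2p\Delta$ | $2p$ | $10/p^2$ | $\sqrt{40/p}$ |

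The three norms sum to less than $10/\sqrt p<1/8$. By Weyl's inequality $\mathrm{sv}_2(T)\le1/4$, while $\mathrm{sv}_1(T)\ge1$. The local rate is at most $1/2$.

*Separation.* The marginal of the belief on $\mathcal A$ is proportional to $m^3$. On each line, the incorrect states have total weight at most $p^2(2/p)^3=8/p$. The last step of the proof of Theorem 8 applies to these marginals with $\beta=8/p$. Their distance, and hence the distance between the beliefs, is at least $1-1/p-1/64-16/p>0.9$. ∎
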